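\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\re}{Re}

\title{Distortion of Mixture Wasserstein Metrics in High Dimension:
Lower Bounds for Location-Scale Dictionaries and
Sharpness for the Quadratic Cost}
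\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transport between mixture components is cheaper than transport between samples, but it overestimates the Wasserstein distance. We ask how far this overestimate can be reduced by refitting both measures, to accuracy $\eps$, with more components or with another location-scale generator. The inputs are mixtures of unit-covariance Gaussians on $\R^n$ with means in the unit ball, and $\ell=\log(1/\eps)$ lies between $(\log n)^2$ and $\sqrt n$. Fix $r>0$ and $p\ge1$. We prove that, with $e^{rn}$ components from any location-scale family with finite first moment, the worst-case ratio of the mixture distance to $\W_p$ is at least $(1-e^{-2r})^{-(1-o(1))\ell/\log\ell}$ as $n\to\infty$. For $p=2$, isotropic Gaussian components attain this exponent, and $\ell^{n/2}$ of them give a bounded ratio. For each family we also construct inputs of polynomial size, at inverse-polynomial distance, for which every fit with relative error $(\log n)^{-2}$ and at most $e^{n/\log n}$ components overestimates the distance by a prescribed power of $n$.
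\end{abstract}

\section{Introduction}

Optimal transport (OT) is a standard tool for comparing and aligning data distributions, notably in domain adaptation~\cite{Courty}. On large datasets it is common to fit a mixture to each distribution and then to transport whole components. The resulting mixture Wasserstein metric $\MW$ was developed for Gaussian mixtures by Chen, Georgiou and Tannenbaum~\cite{CGT} and by Delon and Desolneux~\cite{DD}, and for general dictionaries by Dusson, Ehrlacher and Nouaime~\cite{DEN}. Luo and Zhang~\cite{LZ} extended it to Minkowski-type costs on location-scale mixtures. They motivate their framework by the freedom to choose the generator and by the universal approximation property of such mixtures.

The accuracy of this approach is controlled in~\cite[Section~5]{LZ}, following~\cite{DD}, by an inequality for Gaussian mixtures:
\begin{equation}\label{eq:LZ}
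\W(\nu_0,\nu_1)\le\MW(\nu_0,\nu_1)\le\W(\nu_0,\nu_1)+2(E_0+E_1).
\end{equation}
Here $E_i$ is the cost of collapsing each component of $\nu_i$ to its mean. The bound says little when the two measures are closer to each other than their components are wide. Moment matching shows that $\MW/\W$ can then be arbitrarily large; see~\cite{WY}. However, this is a statement about one representation. A user may refit both measures with narrower components, or change the generator, and thereby reduce the ratio. A limit on the method must survive all such changes. We prove such a limit and show that, for the quadratic cost, its exponent is exact.

The closest quantitative results that we know concern a single density or a fixed pair. Ma, Wu and Yang~\cite{MWY} determine how many components are needed to approximate a univariate Gaussian location mixture. Jung and Gao~\cite{JG} and Lee and Ma~\cite{LM} compare divergences between Gaussian location mixtures with bounded means. Approximation lower bounds cannot give our results, because our hard inputs are already small Gaussian mixtures. We know of no earlier lower bound for $\MW/\W$ that allows refitting with an arbitrary generator.

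Let $\Lambda_p$ be the worst-case ratio $\MW_p/\W_p$ that remains after the best refit with $J$ components and accuracy $\eps=e^{-\ell}$ (Definition~\ref{def:distortion}). The worst case is taken over mixtures of unit-covariance Gaussians with means in the unit ball of $\R^n$. Our results hold for large $n$, with $p\ge1$ and $r>0$ fixed. Items 1--3 assume $(\log n)^2\le\ell\le\sqrt n$.
\begin{enumerate}
\item \textbf{A Lower Bound for Every Generator}: For $J=\lceil e^{rn}\rceil$ and every location-scale family with finite first moment,
\[
\log\Lambda_p\ge(1-o(1))\,\frac{\ell}{\log\ell}\,\log\frac1{1-e^{-2r}}
\]
(Theorem~\ref{thm:main}). Identifiability is not needed. The bound also covers the coordinatewise power and Huber costs of~\cite{LZ} with equal weights.
\item \textbf{Sharpness for the Quadratic Cost}: For $p=2$, isotropic Gaussian components attain this bound. Thus no generator improves on their exponent.
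\item \textbf{The Price of Bounded Distortion}: For $p=2$, a bounded ratio is achieved with $\ell^{n/2}$ components, and no generator achieves it with $(c\ell/\log^2n)^{n/2}$ (Theorem~\ref{thm:bounded}). Obtaining it from~\eqref{eq:LZ} would take $(c/\eps)^n$ components.
\item \textbf{Examples of Polynomial Size}: For each family there are two inputs with polynomially many components, at inverse-polynomial distance, on which every fit with at most $e^{n/\log n}$ components and relative error $(\log n)^{-2}$ loses a prescribed power of $n$ (Theorem~\ref{thm:poly}).
\end{enumerate}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:sphere} proves a decomposition lemma on the sphere, which Section~\ref{sec:hard} uses to construct the hard inputs. Section~\ref{sec:upper} constructs the refits. Section~\ref{sec:main} derives the results above, and Section~\ref{sec:conc} discusses their scope.

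\section{Preliminaries}\label{sec:pre}

Throughout, $|\cdot|$ is the Euclidean norm on $\R^n$, $\W_p$ is the associated Wasserstein distance, $S$ is the unit sphere, and $\gamma=\N(0,\mathrm I)$. We write $\hat x=x/|x|$, so that $|\hat x-\hat y|\le2|x-y|/\max\{|x|,|y|\}$.

\subsection{Dictionaries and distortion}

\begin{definition}[Dimension of a dictionary]
A set $\A$ of probability measures on $\R^n$, called atoms, has \emph{dimension at most $D$} if $\A\subseteq\{\law(X):X\in E\}$ for a linear space $E$ of integrable random vectors with $\dim E\le D$.
\end{definition}

For every integrable generator $Z$, the location-scale family $\{\law(BZ+m):B\in\R^{n\times n},m\in\R^n\}$ has dimension at most $n^2+n$. A union of polynomially many such families still has polynomial dimension. We write $\I_n=\{\N(m,v\mathrm I):m\in\R^n,v>0\}$.

Let $\M_J(\A)$ be the set of mixtures of at most $J$ atoms. A mixture always comes with a representation $\nu_i=\sum_j\lambda_{i,j}\alpha_{i,j}$, and
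\[
\MW_p(\nu_0,\nu_1)^p=\min_{w\in\Pi(\lambda_0,\lambda_1)}\sum_{j,k}w_{jk}\W_p(\alpha_{0,j},\alpha_{1,k})^p .
\]
Here $\Pi(\lambda_0,\lambda_1)$ is the polytope of couplings of the weights. The minimum is attained at a vertex, which has fewer than $2J$ nonzero entries.

\begin{definition}[Distortion]\label{def:distortion}
Let $\G_n$ be the set of finite mixtures of the measures $\N(\theta,\mathrm I)$ with $|\theta|\le1$. With $\inf\emptyset=\infty$, set
\[
\Lambda_p(\A,J,\eps)=\sup_{\substack{\mu_0,\mu_1\in\G_n\\ \mu_0\ne\mu_1}}\ \inf\left\{\frac{\MW_p(\nu_0,\nu_1)}{\W_p(\mu_0,\mu_1)}:\ \nu_i\in\M_J(\A),\ \W_p(\mu_i,\nu_i)\le\eps\right\}.
\]
\end{definition}

The two fits may be chosen jointly, with full knowledge of both inputs.

\subsection{Gaussian analysis}

Norms $\|\cdot\|_q$ refer to the standard Gaussian measure. A mixture $\sum_j\lambda_j\N(\theta_j,\mathrm I)$ with $|\theta_j|\le R$ equals $u\gamma$, where $u(x)=\sum_j\lambda_je^{\langle\theta_j,x\rangle-|\theta_j|^2/2}$. Differentiation and Jensen's inequality give
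\begin{equation}\label{eq:u}
|\nabla\log u|\le R,\qquad\int u^q\dd\gamma\le e^{q(q-1)R^2/2}\quad(q\in\R\setminus(0,1)).
\end{equation}

The orthonormal Hermite polynomials $h_k$ are defined by $e^{ty-t^2/2}=\sum_kt^kh_k(y)/\sqrt{k!}$. They satisfy $h_k'=\sqrt k\,h_{k-1}$ and $yh_{k-1}-h_{k-1}'=\sqrt k\,h_k$. If $Z,Z'$ are jointly Gaussian standard variables with correlation $c$, then $\E h_j(Z)h_k(Z')=\delta_{jk}c^k$. We also use Cram\'er's bound~\cite{Indritz} and hypercontractivity~\cite{Bogachev}:
\begin{equation}\label{eq:hermite}
|h_k(y)|\le2e^{y^2/4},\qquad\Big\|\sum_ka_kh_k\Big\|_q^2\le\sum_k(q-1)^ka_k^2\quad(q\ge2).
\end{equation}

The next estimate is standard; see~\cite{Peyre} for $p=2$.

\begin{lemma}[Transport along a flux]\label{lem:flux}
Let $p>1$, let $u_0\gamma,u_1\gamma$ be mixtures as above, and put $u=(u_0+u_1)/2$. Suppose that $\int\phi\,(u_0-u_1)\dd\gamma=\int\langle\nabla\phi,F\rangle\dd\gamma$ for all $\phi\in C_c^\infty$. Then
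\[
\W_p(u_0\gamma,u_1\gamma)\le p\Big(\int|F|^pu^{1-p}\dd\gamma\Big)^{1/p}.
\]
\end{lemma}
\begin{proof}
Let $u_t=(1-t)u_0+tu_1$. The curve $u_t\gamma$ solves the continuity equation with velocity $-F/u_t$. By~\cite[Theorem~8.3.1]{AGS}, its length is at most $\int_0^1(\int|F|^pu_t^{1-p}\dd\gamma)^{1/p}\dd t$. Now use $u_t\ge2\min\{t,1-t\}u$.
\end{proof}

\section{Measures on the sphere}\label{sec:sphere}

Atoms with an arbitrary generator have no regularity that we can use. This section provides a substitute. Lemma~\ref{lem:tensor} shows that, once a few caps are removed, any transport plan on the sphere changes high-order moments by much less than its cost. Set
\[
\beta=e^{-n^{2/3}},\qquad U(\theta,\rho)=\{x\in S:|\langle x,\theta\rangle|\ge\rho\}\quad(\theta\in S,\ 0<\rho<1).
\]
For uniform $x\in S$, the variable $1-\langle x,\theta\rangle^2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law. Rescaling the beta integral shows that the double cap $U(\theta,\rho)$ has probability at most $(1-\rho^2)^{(n-1)/2}$.

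\begin{definition}[Admissible pair]
A pair $(\rho,\tau)$ is \emph{admissible} if the following holds. Every symmetric measure $\omega$ on $S$ of mass at most one, with $\omega(U(\theta,\rho))\le\beta$ for all $\theta$, satisfies
\[
(\omega\otimes\omega)\{|\langle x,y\rangle|\ge\tau\}\le e^{-2\sqrt n}.
\]
\end{definition}

\begin{lemma}\label{lem:adm}
The pair $(\rho,\rho)$ is admissible for $n\ge64$. For each integer $m\ge2$, the pair $(\rho,\rho^2+2/m)$ is admissible for $n\ge n_0(m)$.
\end{lemma}
\begin{proof}
The first claim follows from Fubini's theorem. For the second we count common neighbours, as in dependent random choice~\cite{FS}. Let $P(t)=(\omega\otimes\omega)\{\langle x,y\rangle\ge t\}$, and let $t\ge\tau:=\rho^2+2/m$. By H\"older's inequality, the tuples $(x,y_1,\dots,y_m)$ with $\langle x,y_j\rangle\ge t$ for all $j$ have $\omega^{\otimes(m+1)}$-measure at least $P(t)^m$.

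Among them, those with $\langle y_j,y_k\rangle\ge t+1/m$ for some $j\ne k$ have measure at most $m^2P(t+1/m)$. For the others, the average $y$ of the $y_j$ satisfies $|y|^2\le t+2/m\le t^2/\rho^2$ and $\langle x,y\rangle\ge t$. Hence $x\in U(\hat y,\rho)$, and these tuples have measure at most $\beta$. Therefore
\[
P(t)^m\le m^2P(t+1/m)+\beta .
\]
Since $P(\tau+1)=0$ and $5m^2+1\le5^m$, induction gives $P(\tau+1-j/m)\le5\beta^{1/m^j}$ for $0\le j\le m$. By symmetry, the measure to be bounded is $2P(\tau)\le10\beta^{1/m^m}$. This is at most $e^{-2\sqrt n}$ for large $n$.
\end{proof}

For a finite measure $\pi$ on $S\times S$, define
\[
L(\pi)=\int|x-y|\dd\pi,\qquad M_d(\pi)=\Big\|\int(x^{\otimes d}-y^{\otimes d})\dd\pi\Big\|_{\mathrm{HS}} .
\]

\begin{lemma}[Removal of caps]\label{lem:tensor}
Let $(\rho,\tau)$ be admissible, $2\le d\le n$ and $\eta\ge1/n$. For every finite measure $\pi$ on $S\times S$, there is a union $U$ of at most $1/\beta$ sets $U(\theta,\rho)$ such that the restriction $\pi'$ of $\pi$ to $(S\setminus U)^2$ satisfies
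\[
M_d(\pi')\le12n\big[(\tau+2\eta)^{(d-2)/2}+e^{-\sqrt n}\big]L(\pi).
\]
\end{lemma}
\begin{proof}
We may assume $L=L(\pi)>0$. Start from the symmetric probability measure
\[
\frac1{4L}\int|x-y|(\delta_x+\delta_{-x}+\delta_y+\delta_{-y})\dd\pi .
\]
As long as some $U(\theta,\rho)$ has remaining mass above $\beta$, remove it. This stops after at most $1/\beta$ steps. Let $U$ be the removed set and $\omega$ the remaining measure. By admissibility,
\[
\Gamma:=\iint\min\{1,|\langle x,x'\rangle|+2\eta\}^{d-2}\dd\omega(x)\dd\omega(x')\le(\tau+2\eta)^{d-2}+e^{-2\sqrt n}.
\]

Both marginals of $|x-y|\pi'$ are at most $4L\omega$. The part of $\pi'$ with $|x-y|>\eta$ therefore has marginals at most $4L\omega/\eta$. Since $\langle x^{\otimes d},x'^{\otimes d}\rangle=\langle x,x'\rangle^d$, this part contributes at most $8L\sqrt\Gamma/\eta$ to $M_d(\pi')$.

For two pairs with $|x-y|,|x'-y'|\le\eta$, put $x_t=x+t(y-x)$ and $x'_{t'}=x'+t'(y'-x')$. Then
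\begin{align*}
\langle x^{\otimes d}-y^{\otimes d},x'^{\otimes d}-y'^{\otimes d}\rangle
&=\int_0^1\!\!\int_0^1\partial_t\partial_{t'}\langle x_t,x'_{t'}\rangle^d\dd t\dd t'\\
&\le d^2|x-y||x'-y'|\min\{1,|\langle x,x'\rangle|+2\eta\}^{d-2}.
\end{align*}
So the rest of $\pi'$ contributes at most $4dL\sqrt\Gamma$. Finally, $8/\eta+4d\le12n$.
\end{proof}

\section{Hard pairs of Gaussian mixtures}\label{sec:hard}

All our lower bounds follow from Theorem~\ref{thm:hard}. It places a univariate moment-matching pair along many random lines. Placing such a pair along one hidden line is a known device~\cite{DKS}. With many lines, the displacements largely cancel in the true transport. A random test function detects what remains, while no pair of atoms can change that function efficiently outside a few caps.

\begin{theorem}[Hard pairs]\label{thm:hard}
For all $p,b\ge1$ there is a constant $C_*$ with the following property. Let $(\rho,\tau)$ be admissible, and suppose that the integers $d,J$ and the reals $s,\eta$ satisfy
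\begin{gather}
C_*\le d\le\sqrt n/C_*,\quad\max\{d,\log n\}\le s\le\sqrt n,\quad1/n\le\eta<\rho<1,\quad0<\tau\le1-2\eta,\notag\\
J\,\big(1-(\rho-\eta)^2\big)^{(n-1)/2}\le\beta^3.\label{eq:budget}
\end{gather}
Put $\kappa=(\tau+2\eta)^{(d-2)/2}+e^{-s}$. For every dictionary $\A$ of dimension at most $n^b$, there are $\mu_0,\mu_1\in\G_n$ such that:
\begin{itemize}
\item[\textbf{(i)}] each has at most $e^{C_*s}$ components, and $\W_1(\mu_0,\mu_1)\ge e^{-C_*s}d^{-d/2}$;
\item[\textbf{(ii)}] if $\nu_i\in\M_J(\A)$ and $\W_1(\mu_i,\nu_i)\le\eta\,\W_p(\mu_0,\mu_1)/(C_*s)$ for $i=0,1$, then
\[
\MW_1(\nu_0,\nu_1)\ge n^{-C_*}\kappa^{-1}\,\W_p(\mu_0,\mu_1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Constants $C$ depend only on $p$ and $b$. We choose $C_*$ last, so $d$, $s$ and $n/d^2$ may be assumed large. Let $N=\lceil e^{C_0s}\rceil$, where $C_0=C_0(p,b)$ is large enough for Steps 2 and 4.

\medskip\noindent\textbf{Step 1: The Random Pair.}
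Let $Q^+$ and $Q^-$ be the positive and negative parts of $2^{1-d}\sum_{j=0}^d(-1)^j\binom dj\delta_{1-2j/d}$. Both are probability measures on $[-1,1]$. Take independent vectors $\xi_1,\dots,\xi_N\sim\gamma$ and independent uniform signs $\sigma_1,\dots,\sigma_N$. With $\theta_j=\hat\xi_j$, define
\[
\mu_0=\frac1N\sum_j\int\N(t\theta_j,\mathrm I)\dd Q^{\sigma_j}(t),\qquad
\mu_1=\frac1N\sum_j\int\N(t\theta_j,\mathrm I)\dd Q^{-\sigma_j}(t).
\]
These belong to $\G_n$ and have at most $N(d+1)$ components. Writing $\mu_i=u_i\gamma$, we have
\[
u_0(x)-u_1(x)=\frac1N\sum_j\sigma_jg(\langle\theta_j,x\rangle),\qquad g=\sum_ka_kh_k,
\]
where $\sum_ka_ky^k/\sqrt{k!}=\int e^{ty}\dd(Q^+-Q^-)(t)=2\sinh^d(y/d)$.

Only the coefficients $a_{d+2j}$ with $j\ge0$ are nonzero, and $a:=a_d=2\sqrt{d!}/d^d\ge(ed)^{-d/2}$. The series of $\sinh y$ is dominated coefficientwise by that of $ye^{y^2/6}$. Hence
\[
\frac{a_{d+2j}^2}{a^2}\le\frac{(d+2j)!}{d!\,(j!)^2(6d)^{2j}}\le\binom{d+2j}{d}(3d)^{-2j}\le\frac{\min\{(2d)^{2j},2^{d+2j}\}}{(3d)^{2j}}.
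\]
Let $G=\sum_{k\ge d}a_kk^{-1/2}h_{k-1}$, so that $yG-G'=g$. Put $q=\lceil2p\rceil$ and $a'=a\sqrt{2/d}$. Summing the last bound, with~\eqref{eq:hermite} and $d\ge2q$ for the third estimate, gives
\begin{equation}\label{eq:g}
\|g\|_2^2\le2a^2,\qquad\|G\|_2\le a',\qquad\|G\|_{2q}\le a'e^{Cd}.
\end{equation}
We write $\Delta=a/\sqrt N$. Then $\Delta\ge e^{-Cs}d^{-d/2}\ge e^{-Cs\log s}$.

\medskip\noindent\textbf{Step 2: The True Distance Is Small.}
The field $F(x)=N^{-1}\sum_j\sigma_j\theta_jG(\langle\theta_j,x\rangle)$ satisfies the hypothesis of Lemma~\ref{lem:flux}. By that lemma, Cauchy--Schwarz and~\eqref{eq:u}, we have $\W_p(\mu_0,\mu_1)\le\W_q(\mu_0,\mu_1)\le C\|F\|_{2q}$.

For independent centred vectors in a Hilbert space, Rosenthal's inequality~\cite{Pinelis} states that $\E|\sum V_j|^{2q}\le C_q[(\sum\E|V_j|^2)^q+\sum\E|V_j|^{2q}]$. Applying it for each $x$ gives
\[
\E\|F\|_{2q}^{2q}\le CN^{-q}\,\E\int\prod_{j=1}^qG(\langle\theta_j,x\rangle)^2\dd\gamma(x)+CN^{1-2q}\|G\|_{2q}^{2q}.
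\]
Let $\lambda\in[1,q]$ be the largest eigenvalue of the Gram matrix of $\theta_1,\dots,\theta_q$. The Gaussian H\"older inequality~\cite[Theorem~1]{CDP} states that $\int\prod_j|f_j(\langle\theta_j,x\rangle)|\dd\gamma\le\prod_j\|f_j\|_\lambda$. So the integral above is at most $\|G\|_{2\lambda}^{2q}$.

Interpolation in~\eqref{eq:g} gives $\|G\|_{2\lambda}\le a'e^{Cd(\lambda-1)}$. Moreover, $\lambda-1\le q\max_{j<k\le q}|\langle\theta_j,\theta_k\rangle|$ and $\E e^{t|\langle\theta_1,\theta_2\rangle|}\le2e^{t^2/(2n)}$. Since $d\le\sqrt n$, the first term is at most $C(a'/\sqrt N)^{2q}$. So is the second, if $C_0$ is large. Thus, with probability at least $0.9$,
\begin{equation}\label{eq:small}
\W_p(\mu_0,\mu_1)\le C\Delta/\sqrt d.
\end{equation}

\medskip\noindent\textbf{Step 3: A Test Function That Separates the Pair.}
Let $R=5\sqrt s$, and let $\psi(y)=h_d(\max\{-R,\min\{y,R\}\})$. For a standard normal $Z$ we have $\Prob(|Z|>R)\le e^{-R^2/2}/R$. Together with~\eqref{eq:hermite} and H\"older's inequality, this yields
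\begin{equation}\label{eq:psi}
|\psi|,|\psi'|\le e^{7s},\qquad\|\psi'-h_d'\|_2\le\sqrt d\,3^{d/2}e^{-R^2/8}\le e^{-s},\qquad\|\psi-h_d\|_2\le e^{-s}+\frac2{\sqrt R}.
\end{equation}
Define $f$ on $S$ and $f_0$ on $\R^n$ by
\[
f(x)=\frac1{\sqrt N}\sum_j\sigma_j\mathbf 1_{\{|\xi_j|\le2\sqrt n\}}\psi(\langle\xi_j,x\rangle),\qquad
f_0(x)=\frac1{\sqrt N}\sum_j\sigma_jh_d(\langle\theta_j,x\rangle).
\]

We first compare $f(\hat x)$ with $f_0(x)$. For independent $\xi,x\sim\gamma$, put $c=\langle\hat\xi,\hat x\rangle$, $Z_1=|\xi|c$ and $Z_2=|x|c$. These two variables are standard normal, and they are i.i.d.\ given $c$. The Gaussian Poincar\'e inequality for radial functions gives
\[
\E(h_d(Z_1)-h_d(Z_2))^2\le2\E[c^2h_d'(Z_2)^2]\le\frac{2d(2d-1)}{n-3}.
\]
The last step uses $c^2\le Z_2^2/(|x|^2-Z_2^2)$, whose denominator is a $\chi^2_{n-1}$ variable independent of $Z_2$. By~\eqref{eq:psi} and $\Prob(|\xi|>2\sqrt n)\le e^{-n/2}$, it follows that
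\[
\E\int(f(\hat x)-f_0(x))^2\dd\gamma=\E\big(\mathbf 1_{\{|\xi|\le2\sqrt n\}}\psi(Z_1)-h_d(Z_2)\big)^2\le10^{-4}.
\]

Next, $\E\|u_0-u_1\|_2^2\le2\Delta^2$ by~\eqref{eq:g}. Also, $\|f_0\|_2^2=1+N^{-1}\sum_{j\ne k}\sigma_j\sigma_k\langle\theta_j,\theta_k\rangle^d$ has mean $1$ and variance at most $2/n$. Hence, with probability at least $0.8$,
\[
\|f(\hat x)-f_0(x)\|_2\le\tfrac1{30},\qquad\|u_0-u_1\|_2\le5\Delta,\qquad\|f_0\|_2^2\ge\tfrac23 .
\]
The Hermite component of degree $d$ of $u_0-u_1$ is $\Delta f_0$. On this event, therefore,
\begin{equation}\label{eq:signal}
\int f(\hat x)\dd(\mu_0-\mu_1)\ge\tfrac23\Delta-\tfrac16\Delta=\tfrac12\Delta .
\end{equation}

\medskip\noindent\textbf{Step 4: Uniform Bounds over the Dictionary.}
Fix a deterministic finite measure $\pi$ on $S\times S$. Then $\int(f(x)-f(y))\dd\pi=N^{-1/2}\sum_jV_j$, where the $V_j$ are i.i.d.\ and symmetric, and $|V_j|\le B:=2\sqrt n\,e^{7s}L(\pi)$.

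For any Sobolev function $\phi$ on the Gaussian line, its Hermite expansion and the inequality $1-c^k\le k(1-c)$ give
\[
\E\big(\phi(\langle\xi,x\rangle)-\phi(\langle\xi,y\rangle)\big)^2\le\|\phi'\|_2^2\,|x-y|^2\qquad(x,y\in S).
\]
Apply this to $\phi=\psi-h_d$, and use $\E h_d(\langle\xi,x\rangle)h_d(\langle\xi,y\rangle)=\langle x,y\rangle^d$. We obtain $(\E V_j^2)^{1/2}\le v:=M_d(\pi)+e^{-s}L(\pi)$.

By Bernstein's inequality, $|N^{-1/2}\sum V_j|\le v\sqrt{2t}+Bt/\sqrt N$ with probability at least $1-2e^{-t}$. If $t\le5n^{b+1}$ and $C_0$ is large, this implies
\begin{equation}\label{eq:bern}
\Big|\int(f(x)-f(y))\dd\pi\Big|\le3\sqrt t\,\big(M_d(\pi)+e^{-s}L(\pi)\big).
\end{equation}
We apply~\eqref{eq:bern} to two finite families. Let $\zeta=e^{-s^2}$.

First take $\pi=\delta_{(x,y)}$, with $x,y$ in a $\zeta$-net of $S$ of size at most $(3/\zeta)^n$, and $t=3ns^2$. Here $M_d(\pi)\le\sqrt d\,|x-y|$. The function $f$ is always $e^{Cs}$-Lipschitz. A union bound therefore gives, with probability $1-o(1)$,
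\begin{equation}\label{eq:lip}
|f(x)-f(y)|\le Cs\sqrt{nd}\,|x-y|+e^{Cs}\zeta\qquad\text{for all }x,y\in S.
\end{equation}

Second, consider the atoms with first moment at most $1/\zeta$. The volume bound in the normed space $(E,\E|\cdot|)$ gives a set $\mathcal C$ of at most $(3/\zeta^2)^{n^b}$ probability measures that approximates each of them within $\zeta$ in $\W_1$. For $\alpha=(\alpha_0,\alpha_1)\in\mathcal C^2$, fix a $\W_1$-optimal plan. Restrict it to $\{|y_0|,|y_1|\ge\sqrt n/2\}$, and let $\pi_\alpha$ be its image under $(y_0,y_1)\mapsto(\hat y_0,\hat y_1)$. Then $L(\pi_\alpha)\le\W_1(\alpha_0,\alpha_1)$.

Let $U_\alpha$ and $\pi'_\alpha$ be given by Lemma~\ref{lem:tensor}. They do not depend on the $\xi_j$ or the $\sigma_j$. A union bound with $t=5n^bs^2$ gives, with probability $1-o(1)$,
\begin{equation}\label{eq:atoms}
\Big|\int(f(x)-f(y))\dd\pi'_\alpha\Big|\le n^C\kappa\,\W_1(\alpha_0,\alpha_1)\qquad\text{for all }\alpha\in\mathcal C^2.
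\end{equation}
We now fix a realization satisfying \eqref{eq:small}, \eqref{eq:signal}, \eqref{eq:lip} and~\eqref{eq:atoms}.

\medskip\noindent\textbf{Step 5: An Accurate Fit Cannot Use the Caps.}
Let $\nu_0,\nu_1$ be as in (ii), and put $\delta=\max_i\W_1(\mu_i,\nu_i)\le1$. Choose optimal weights for $\MW_1(\nu_0,\nu_1)$ with fewer than $2J$ nonzero entries, and draw a pair of atoms with these weights. Call the pair \emph{regular} if both first moments are at most $1/\zeta$. By Markov's inequality, it is irregular with probability at most $C\sqrt n\,\zeta$.

Replace each regular pair by a fixed approximation $\alpha\in\mathcal C^2$, and draw $(Y_0,Y_1)$ from the plan chosen for $\alpha$ in Step 4. For an irregular pair use any coupling. Then $\W_1(\law(Y_i),\mu_i)\le\delta+\zeta$. By gluing, there are $X_i\sim\mu_i$ with $\E|X_i-Y_i|\le\delta+\zeta$.

Let $K$ be the event that the pair is regular and that, for $i=0,1$, $|Y_i|\ge\sqrt n/2$ and $\hat Y_i\notin U_\alpha$. The sets $U_\alpha$ that can occur involve at most $2J/\beta$ caps $U(\theta,\rho)$. Let $U^+$ be the union of the enlarged caps $U(\theta,\rho-\eta)$, and let
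\[
\mathcal B=\{x:\hat x\in U^+\text{ or }|x|<\tfrac34\sqrt n\}.
\]
By~\eqref{eq:budget} and Gaussian concentration, $\gamma(\mathcal B)\le3\beta^2$. Cauchy--Schwarz and~\eqref{eq:u} then give $\mu_i(\mathcal B)\le3\beta$. If $X_i\notin\mathcal B$ and $|X_i-Y_i|\le\eta\sqrt n/4$, then $|Y_i|\ge\sqrt n/2$ and $|\hat X_i-\hat Y_i|\le\eta$, so $\hat Y_i$ avoids every original cap. Hence
\[
\Prob(K^c)\le\frac{8(\delta+\zeta)}{\eta\sqrt n}+6\beta+C\sqrt n\,\zeta .
\]

By~\eqref{eq:signal},
\[
\frac\Delta2\le(\max f-\min f)\,\Prob(K^c)+\sum_i\E\big[\mathbf 1_K|f(\hat X_i)-f(\hat Y_i)|\big]+\E\big[\mathbf 1_K(f(\hat Y_0)-f(\hat Y_1))\big].
\]
Bound the first two terms by~\eqref{eq:lip}, using $|\hat X_i-\hat Y_i|\le4|X_i-Y_i|/\sqrt n$ on $K$. By~\eqref{eq:atoms}, the last term is at most $n^C\kappa(\MW_1(\nu_0,\nu_1)+2\zeta)$. Thus
\[
\frac\Delta2\le\frac{Cs\sqrt d\,\delta}\eta+e^{Cs}(\zeta+\beta)+n^C\kappa\,\MW_1(\nu_0,\nu_1).
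\]
For large $C_*$, the first term is at most $\Delta/8$ by~\eqref{eq:small}. So is the second, since $\Delta\ge e^{-Cs\log s}$ and $s\le\sqrt n$. Together with~\eqref{eq:small}, this proves (ii).

Finally, apply~\eqref{eq:lip} to a $\W_1$-optimal coupling of $\mu_0$ and $\mu_1$, and use $\mu_0\{|x|<\frac34\sqrt n\}\le3\beta$. Then~\eqref{eq:signal} gives $\Delta/2\le Cs\sqrt d\,\W_1(\mu_0,\mu_1)+\Delta/8$. This proves (i).
\end{proof}

\section{Refinement by isotropic Gaussians}\label{sec:upper}

This section constructs the matching refits. For $\mu\in\G_n$ and $z>1$, let $\mu^z$ be the mixture obtained by multiplying all means by $z$. If $Y\sim\mu^z$ and $Z\sim\gamma$ are independent, then
\begin{equation}\label{eq:channel}
Y/z+\sqrt v\,Z\sim\mu,\qquad v=1-z^{-2}.
\end{equation}
So $\mu$ is a continuous mixture of Gaussians of variance $v$. Theorem~\ref{thm:dilation} bounds the distance between the mixing measures, and Lemma~\ref{lem:sample} makes the mixtures finite.

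\begin{theorem}[Dilation of the means]\label{thm:dilation}
Fix $z_0>1$. There are a constant $C$ and integers $d_\ell=(2+o(1))\ell/\log\ell$ (as $\ell\to\infty$), both independent of $n$, with the following property. Let $\ell\ge\max\{C,\log n\}$ and $1<z\le z_0$. If $\mu_0,\mu_1\in\G_n$ and $W:=\W_2(\mu_0,\mu_1)\ge e^{-\ell}/2$, then:
\begin{itemize}
\item[\textbf{(i)}] $\W_2(\mu_0^z,\mu_1^z)\le e^{C\sqrt\ell}z^{d_\ell}\,W$;
\item[\textbf{(ii)}] $\W_2(\mu_0^z,\mu_1^z)\le CW$ if $z=e^{1/\ell}$.
\end{itemize}
\end{theorem}

\begin{proof}
Constants depend only on $z_0$. Write $\mu_i=u_i\gamma$ and $\mu_i^z=u_i^z\gamma$, and let $u$ and $u^z$ be the averages over $i$. Let $\|\cdot\|_{(z)}$ be the norm of $L^2(u^z\gamma)$.

\medskip\noindent\textbf{Step 1: A Weighted Dual Bound.}
We claim that every complex polynomial $\phi$ satisfies
\begin{equation}\label{eq:dual}
\Big|\int\phi\dd(\mu_0-\mu_1)\Big|\le B\,\|\nabla\phi\|_{(z)},\qquad B=Ce^{2(z-1)\sqrt\ell}\,W.
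\end{equation}
Let $y=T(x)$ be the Brenier map from $\mu_0$ to $\mu_1$. Let $g_t$ be the Lebesgue density of $x_t=(1-t)x+ty$ for $x\sim\mu_0$. The Jacobian equation~\cite{McCann} states that $g_t(x_t)\det((1-t)\mathrm I+t\nabla T(x))=g_0(x)$ almost everywhere. By concavity of $\log\det$ and~\eqref{eq:u},
\[
g_t(x_t)\le g_0(x)^{1-t}g_1(y)^t\le(u_0^{1-t}u_1^t\gamma)(x_t)\,e^{t(1-t)(2|x-y|-|x-y|^2/2)},
\]
where $\gamma$ also denotes the Gaussian density. The exponent is at most $1/2$.

Take $t$ uniform on $[0,1]$ and independent of $x$, and set $X=x_t$ and $V=y-x$. Then $\law(X)\le e^{1/2}u\gamma$ and $\E|V|^2=W^2$. Jensen's inequality gives $u^z(x)\ge e^{-z(z-1)/2}\,(u(x))^z$. With $h=z-1$, Cauchy--Schwarz yields
\[
\Big|\int\phi\dd(\mu_0-\mu_1)\Big|\le\E\big[|\nabla\phi(X)||V|\big]\le C\|\nabla\phi\|_{(z)}\big(\E[|V|^2u(X)^{-h}]\big)^{1/2}.
\]
We have $\E|V|^4\le Cn^2\le Ce^{2\ell}$, and $\E u(X)^{-2\sqrt\ell}\le Ce^{2\ell}$ by~\eqref{eq:u}. By H\"older's inequality,
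\[
\E[|V|^2u(X)^{-h}]\le W^2\big(W^{-2}\,\E[|V|^2u(X)^{-\sqrt\ell}]\big)^{h/\sqrt\ell}\le CW^2e^{4h\sqrt\ell}.
\]
This proves~\eqref{eq:dual}.

\medskip\noindent\textbf{Step 2: The Semigroup at Complex Times.}
Let $P_t$ be the Ornstein--Uhlenbeck semigroup, which multiplies the Hermite component of degree $k$ by $e^{-kt}$. On polynomials it is defined for all complex $t$. We use Davies's weighted energy argument~\cite{Davies}. Let $\re t>0$ and $\phi_y=P_{yt}\phi$ for $0\le y\le1$. Integration by parts and $|\nabla\log u^z|\le z$ give
\[
\frac{\mathrm d}{\mathrm dy}\|\phi_y\|_{(z)}^2\le-2\re t\,\|\nabla\phi_y\|_{(z)}^2+2z|t|\,\|\nabla\phi_y\|_{(z)}\|\phi_y\|_{(z)}\le\frac{z^2|t|^2}{2\re t}\|\phi_y\|_{(z)}^2 .
\]

Now fix a polynomial $\phi$ with $\|\nabla\phi\|_{(z)}\le1$, and consider the finite sum
\[
H(t)=\int P_t\phi\dd(\mu_0-\mu_1)=\sum_{k\ge1}H_ke^{-kt}.
\]
Since $\nabla P_t\phi=e^{-t}P_t\nabla\phi$, the energy estimate and~\eqref{eq:dual} give
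\begin{equation}\label{eq:H}
|H(t)|\le B\exp\Big(\frac{z^2|t|^2}{4\re t}\Big)\qquad(\re t>0).
\end{equation}

The degree-$k$ component of $e^{\langle\theta,x\rangle-|\theta|^2/2}$ is $|\theta|^kh_k(\langle\hat\theta,x\rangle)/\sqrt{k!}$. It follows that $H(-\log z)=\int\phi\dd(\mu_0^z-\mu_1^z)$. Integration by parts and H\"older's inequality give
\[
\Big|\int\phi\,h_k(\langle\hat\theta,x\rangle)\dd\gamma\Big|\le\|h_{k-1}\|_4\,\|(u^z)^{-1/2}\|_4\le C2^k .
\]
Also, $H_k$ can be computed as a Fourier coefficient on the segment $\re t=k^{-1/2}$, $|\operatorname{Im}t|\le\pi$, where~\eqref{eq:H} applies. These two observations give
\begin{equation}\label{eq:Hk}
|H_k|\le\min\big\{C2^k/\sqrt{k!},\ Be^{C\sqrt k}\big\}.
\end{equation}

\medskip\noindent\textbf{Step 3: Continuation to Negative Time.}
Let $d_\ell$ be the least integer with $\sum_{k>d_\ell}(2z_0)^k/\sqrt{k!}\le e^{-\ell}$. By Stirling's formula, $d_\ell=(2+o(1))\ell/\log\ell$. Splitting the sum at $d_\ell$ and using~\eqref{eq:Hk}, we get
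\[
|H(-\log z)|\le d_\ell\,z^{d_\ell}e^{C\sqrt{d_\ell}}B+Ce^{-\ell}\le e^{C\sqrt\ell}z^{d_\ell}W.
\]
Suppose now that $z=e^{1/\ell}$. Then $B\le CW$. On the disc $|t-1|\le1$ we have $|t|^2\le2\re t$, so $|H|\le CW$ there by~\eqref{eq:H}. On the disc $|t-1|\le2$ we have $|H|\le C$ by~\eqref{eq:Hk}. The three-circles theorem, with $\vartheta=\log_2(1+1/\ell)\le2/\ell$, gives
\[
|H(-1/\ell)|\le CW^{1-\vartheta}\le CW .
\]

\medskip\noindent\textbf{Step 4: From Test Functions to Transport.}
In each case we have shown that $|\int\phi\,(u_0^z-u_1^z)\dd\gamma|\le B'\|\nabla\phi\|_{(z)}$ for all polynomials, where $B'$ has the form claimed in (i) or (ii). The Riesz representation theorem gives a field $F$ with $\int|F|^2/u^z\dd\gamma\le B'^2$ such that
\[
\int\phi\,(u_0^z-u_1^z)\dd\gamma=\int\langle\nabla\phi,F\rangle\dd\gamma
\]
for all polynomials $\phi$. By H\"older's inequality and~\eqref{eq:u}, $F\in L^{3/2}(\gamma)$. Polynomials are dense in the Gaussian Sobolev space $W^{1,3}(\gamma)$~\cite{Bogachev}, so the identity extends to $C_c^\infty$. Lemma~\ref{lem:flux} gives $\W_2(\mu_0^z,\mu_1^z)\le2B'$.
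\end{proof}

The next lemma applies Wyner's soft covering argument~\cite{Wyner,Cuff} to a coupling.

\begin{lemma}[Finite refinement]\label{lem:sample}
For every $\eta>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $z>1$, $v=1-z^{-2}$ and $J\ge e^{\eta n}v^{-n/2}$. For all $\mu_0,\mu_1\in\G_n$, there are $\nu_0,\nu_1\in\M_J(\I_n)$ with
\[
\W_2(\mu_i,\nu_i)\le e^{-cn},\qquad\MW_2(\nu_0,\nu_1)\le2\W_2(\mu_0^z,\mu_1^z).
\]
\end{lemma}
\begin{proof}
Draw $J$ independent pairs $(Y_{0,j},Y_{1,j})$ from an optimal coupling of $\mu_0^z$ and $\mu_1^z$. Set $\nu_i=J^{-1}\sum_j\N(Y_{i,j}/z,v\mathrm I)$. Matching equal indices gives $\E\,\MW_2(\nu_0,\nu_1)^2\le\W_2(\mu_0^z,\mu_1^z)^2$, and~\eqref{eq:channel} gives $\E\nu_i=\mu_i$.

Let $g$ and $k_y$ be the Lebesgue densities of $\mu_i=u_i\gamma$ and $\N(y/z,v\mathrm I)$, and let $M=e^{\eta n/2}v^{-n/2}$. Split $k_y$ according to whether $k_y\le Mg$. The sample average of the first part has standard deviation at most $g\sqrt{M/J}$ at each point. With $X=Y/z+\sqrt v\,Z$ as in~\eqref{eq:channel}, this gives
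\[
\E\|\nu_i-\mu_i\|_{L^1}\le\sqrt{M/J}+2\Prob\big(k_Y(X)>Mg(X)\big).
\]
Since $u_i(x)\ge e^{-|x|-1/2}$,
\[
\log\frac{k_Y(X)}{g(X)}\le\frac n2\log\frac1v+\frac{|X|^2-|Z|^2}2+|X|+\frac12 .
\]
The vector $X$ is within distance $1$ of a standard Gaussian vector. Concentration of Gaussian norms therefore gives $\E\|\nu_i-\mu_i\|_{L^1}\le e^{-c'n}$, with $c'=c'(\eta)>0$.

Finally, $\W_2(\mu_i,\nu_i)^2\le2\int|x|^2\dd|\mu_i-\nu_i|$ by~\cite[Theorem~6.15]{Villani}. By Cauchy--Schwarz, its expectation is at most $Cne^{-c'n/2}$. Markov's inequality now gives a realization with all the required properties.
\end{proof}

\section{Distortion of mixture metrics}\label{sec:main}

We now combine the two constructions. Except in Theorem~\ref{thm:poly}, the accuracy $\eps=e^{-\ell}$ depends on $n$ and satisfies
\begin{equation}\label{eq:range}
(\log n)^2\le\ell\le\sqrt n .
\end{equation}
In this range put $d=\lfloor2\ell/\log\ell\rfloor$. Then $\log n=o(d)$ and $d=o(\sqrt n)$. Also $\frac d2\log d\le\ell-\frac\ell{\log\ell}(\log\log\ell-\log2)$. Hence, for every fixed $A$ and all large $n$,
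\begin{equation}\label{eq:slack}
\eps\le e^{-Ad}d^{-d/2}.
\end{equation}

\subsection{The exact exponent}

\begin{theorem}[Distortion at exponential size]\label{thm:main}
Fix $r>0$ and $p,b\ge1$. Assume~\eqref{eq:range}, and let $J=\lceil e^{rn}\rceil$.
\begin{itemize}
\item[\textbf{(i)}] For every sequence of dictionaries $\A_n$ of dimension at most $n^b$,
\[
\liminf_{n\to\infty}\frac{\log\ell}\ell\log\Lambda_p(\A_n,J,\eps)\ge\log\frac1{1-e^{-2r}} .
\]
\item[\textbf{(ii)}] If moreover $p=2$ and $\A_n\supseteq\I_n$, then the limit exists and equals the right-hand side.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\rho_*=(1-e^{-2r})^{1/2}$.

(i) Fix a large integer $m$, and set
\[
\eta=1/m,\qquad\rho=\rho_*+2\eta,\qquad\tau=\rho^2+2\eta,\qquad s=d\,(1+\log(1/\rho_*)).
\]
The pair $(\rho,\tau)$ is admissible by Lemma~\ref{lem:adm}. Since $1-(\rho-\eta)^2<e^{-2r}$, condition~\eqref{eq:budget} holds for large $n$. So Theorem~\ref{thm:hard} applies, with $\kappa\le2(\tau+2\eta)^{(d-2)/2}$. By its part (i) and~\eqref{eq:slack}, every fit of accuracy $\eps$ satisfies the hypothesis of its part (ii). As $\MW_p\ge\MW_1$,
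\[
\log\Lambda_p\ge\frac{d-2}2\log\frac1{\tau+2\eta}-O(\log n).
\]
Let $n\to\infty$ and then $m\to\infty$, so that $\tau+2\eta\to\rho_*^2$.

(ii) Fix $z>1/\rho_*$. Then $v=1-z^{-2}>e^{-2r}$, so for large $n$ Lemma~\ref{lem:sample} gives fits $\nu_i\in\M_J(\I_n)$ of accuracy $\eps/2$. If $\W_2(\mu_0,\mu_1)<\eps/2$, use $\nu_0$ for both inputs, which gives the ratio $0$. Otherwise, Theorem~\ref{thm:dilation}(i) bounds the ratio by $2e^{C\sqrt\ell}z^{d_\ell}$. The upper limit is thus at most $\log z^2$. Let $z\downarrow1/\rho_*$.
\end{proof}

Luo and Zhang~\cite{LZ} consider increasing bijections $\varphi$ of $[0,\infty)$ for which the functional $X\mapsto\varphi^{-1}(\E\varphi(X))$ is subadditive on nonnegative variables. They call this class $\mathrm{MI}$. Given a ground metric $\mathsf d$, they define $\W_\varphi$ and $\MW_\varphi$ by using this functional in place of the $L^p$ norm. Let $\Lambda_\varphi$ be the corresponding distortion.

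\begin{corollary}[Minkowski-type costs]\label{cor:MI}
Let $\varphi\in\mathrm{MI}$, and suppose that $t\mapsto\varphi(t^{1/p})$ is concave for some $p\ge1$. Suppose also that $|x-y|/n\le\mathsf d(x,y)\le|x-y|$. Then Theorem~\ref{thm:main}(i) holds for $\Lambda_\varphi$.
\end{corollary}
\begin{proof}
Subadditivity for the two-point variables $(a,a')$ and $(a',a)$ with equal weights shows that $\varphi$ is midpoint convex, hence convex. Jensen's inequality gives $\W_1/n\le\W_\varphi\le\W_p$ and $\MW_\varphi\ge\MW_1/n$. In the proof of Theorem~\ref{thm:main}(i), the accuracy and the ratio therefore each lose at most a factor $n$. Both losses are absorbed, by~\eqref{eq:slack} and $\log n=o(d)$.
\end{proof}

\begin{remark}
The corollary covers the examples $t^p$ and $t^2/(1+t)$ and the Huber function of~\cite{LZ}. It applies to the Euclidean metric and to their metric $\mathsf d(x,y)=\varphi^{-1}(\frac1n\sum_j\varphi(|x_j-y_j|))$. It does not cover their example $te^{-1/t}$.
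\end{remark}

\subsection{Bounded distortion}

\begin{theorem}[Number of components]\label{thm:bounded}
Assume~\eqref{eq:range} and fix $p,b\ge1$. There are a universal constant $C$ and a constant $c=c(p,b)>0$ such that, for large $n$:
\begin{itemize}
\item[\textbf{(i)}] $\Lambda_2(\I_n,J,\eps)\le C$ whenever $J\ge\ell^{n/2}$;
\item[\textbf{(ii)}] $\Lambda_p(\A,J,\eps)\ge n$ whenever $J\le(c\ell/\log^2n)^{n/2}$ and $\A$ has dimension at most $n^b$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $z=e^{1/\ell}$. Then $v\ge3/(2\ell)$, so $J\ge(3/2)^{n/2}v^{-n/2}$. Argue as in Theorem~\ref{thm:main}(ii), using Theorem~\ref{thm:dilation}(ii) with $z_0=2$.

(ii) For a large constant $A$, set
\[
s=d,\qquad\eta=\frac{A\log n}d,\qquad\rho=\tau=1-3\eta,\qquad c=\frac1{16A}.
\]
Then $\eta\to0$ and $J\le(16\eta)^{-n/2}$. Since $1-(\rho-\eta)^2\le8\eta$, the left side of~\eqref{eq:budget} is at most $2^{-n/2}\sqrt n\le\beta^3$. Moreover, $\kappa=(1-\eta)^{(d-2)/2}+e^{-d}\le2n^{-A/3}$. Theorem~\ref{thm:hard} and~\eqref{eq:slack} give $\Lambda_p\ge n^{A/3-C_*}/2\ge n$.
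\end{proof}

\begin{remark}
If $\ell=n^a$ with $0<a\le1/2$, the number of components needed for the bound in (i) therefore satisfies
\[
\log J=(1+o(1))\,\frac n2\log\log\frac1\eps ,
\]
and no other generator reduces it. By comparison, \eqref{eq:LZ} gives a bounded ratio at distance $\eps$ only when $E_i=O(\eps)$. In that case $J$ balls of radius $O(\eps)$ carry half of the mass of $\mu_i$, which forces $J\ge(c/\eps)^n$.
\end{remark}

\subsection{Examples of polynomial size}

\begin{theorem}[Easy to fit, hard to transport]\label{thm:poly}
For all $A,p,b\ge1$ there is $C$ such that the following holds for large $n$. For every dictionary $\A$ of dimension at most $n^b$, there are $\mu_0,\mu_1\in\G_n$ with at most $n^C$ components and with $W:=\W_p(\mu_0,\mu_1)\ge n^{-C}$, such that
\[
\MW_1(\nu_0,\nu_1)\ge n^AW
\]
whenever $J\le e^{n/\log n}$, $\nu_i\in\M_J(\A)$ and $\W_1(\mu_i,\nu_i)\le W/\log^2n$ for $i=0,1$.
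\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:hard} with $J=\lfloor e^{n/\log n}\rfloor$ and
\[
s=(A+C_*+1)\log n,\qquad d=\Big\lfloor\frac{5s}{\log\log n}\Big\rfloor,\qquad\eta=\frac2{\sqrt{\log n}},\qquad\rho=\tau=2\eta .
\]
The left side of~\eqref{eq:budget} is at most $e^{-(n-2)/\log n}\le\beta^3$. We have $(4\eta)^{(d-2)/2}=e^{-(5/4+o(1))s}$, so $\kappa\le2e^{-s}$. Finally, $d\log d=O(\log n)$, and $\eta/(C_*s)\ge1/\log^2n$ for large $n$.
\end{proof}

\begin{remark}
If $\A$ contains the isotropic Gaussians, both inputs have exact fits with $n^C$ components. The obstruction comes entirely from transporting whole components.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have measured how far component-level transport can be improved by adding components or changing the generator. For Gaussian location mixtures with means in the unit ball, and accuracies in the range~\eqref{eq:range}, isotropic Gaussians already have the best exponent for the quadratic cost at every fixed exponential budget. In the same setting, no dictionary of polynomial dimension has bounded distortion with $e^{O(n)}$ components.

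These are worst-case results. The hard inputs may depend on the dictionary and have strongly overlapping components, so they do not conflict with the experiments of~\cite{LZ}. The refits of Section~\ref{sec:upper} are built from an optimal coupling and do not give an efficient algorithm.

Two questions remain. We have proved sharpness only for $p=2$, and we do not know the exact exponent for other costs. Our lower bound also loses a power of $n$ in the union bound over the dictionary, which leaves the exact distortion at inverse-polynomial accuracy open.

\end{document}
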